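# The Exact Locality Gap of Local Search for Clustering with Fair-Center Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the representative $k$-median problem, the facilities are divided into $\ell$ demographic groups, and a solution must open a prescribed minimum number from each group. The $p$-swap heuristic improves a feasible solution by exchanging up to $p$ facilities at a time. Zhang et al. (2024) proved that its approximation ratio is at most $4\ell+5$ for $p=(\ell+1)^2$ and is unbounded for $p<\ell$. They asked whether the gap between these swap sizes can be narrowed. We close this gap and determine the worst-case ratio for every swap size. For all $p\ge \ell\ge 1$, we show that

(i) every locally-optimal solution costs at most $2\ell+1+2/\lceil p/\ell\rceil$ times the optimum, and

(ii) no smaller factor is valid.

In particular, swaps of size $\ell$ already give the ratio $2\ell+3$, and no constant swap size gives a ratio below $2\ell+1$. The main new ingredient is to derive the test swaps from stable matchings, computed separately for each subtree of a hierarchy on the facilities.

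## 1 Introduction

The centers of a clustering are often used as a summary of the data. A summary chosen only for its cost may leave out some demographic groups, which has led to clustering problems with quotas on the centers (Kleindessner, Awasthi, and Morgenstern 2019). We study the median version, introduced by Thejaswi, Ordozgoiti, and Gionis (2021).

**Definition 1 (REP-$k$-MED)** *An instance consists of finite sets $\mathcal C$ of clients and $\mathcal F$ of facilities in a metric space with distance $d$, a partition of $\mathcal F$ into groups $\mathcal G_1,\dots,\mathcal G_\ell$, and positive integers $r_1,\dots,r_\ell,k$ with $\sum_t r_t\le k\le|\mathcal F|$. A set $S\subseteq\mathcal F$ is feasible if $|S|\le k$ and $|S\cap\mathcal G_t|\ge r_t$ for all $t$. The task is to minimize $\mathrm{cost}(S)=\sum_{j\in\mathcal C}d(j,S)$ over the feasible sets.*

A standard method for this problem is Algorithm 1.

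> **Algorithm 1: The $p$-swap heuristic**
> 1. Start from any feasible $S$ with $|S|=k$.
> 2. While some feasible $S'$ has $|S'\setminus S|\le p$ and $\mathrm{cost}(S')<\mathrm{cost}(S)$, replace $S$ by $S'$.
> 3. Return $S$.

A solution at which the loop stops is *locally optimal*. The *locality gap* is the supremum, over instances with $\ell$ groups, of the ratio between the cost of a locally-optimal solution and the optimal cost.

For $\ell=1$ the locality gap is $3+2/p$ (Arya et al. 2004). The case $\ell=2$, $k=r_1+r_2$ is *red-blue median*. When $q$ facilities of each group may be exchanged, Friggstad and Zhang (2016) placed its gap between $5+2/q$ and $5+O(1/\sqrt q)$. For general $\ell$, the best guarantee we know of is that of Zhang et al. (2024): the gap is at most $4\ell+5$ when $p=(\ell+1)^2$. They also showed that it is unbounded when $p<\ell$. Both the smallest useful swap size and the true dependence of the ratio on $\ell$ were left open.

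### 1.1 Our Results

**Theorem 1** *Let $p\ge\ell$ and $q=\lceil p/\ell\rceil$. Every locally-optimal solution of the $p$-swap heuristic costs at most*
$$2\ell+1+\frac2q$$
*times the optimum. This holds even if local optimality is required only for moves that close at most $p$ and open at most $p$ facilities, with at most $q$ closed and at most $q$ opened in each group.*

**Theorem 2** *For all $p\ge\ell\ge1$ and $\varepsilon>0$, there is an instance with $\ell$ groups and $k=\sum_t r_t$ in which a locally-optimal solution of the $p$-swap heuristic costs more than $2\ell+1+2/\lceil p/\ell\rceil-\varepsilon$ times the optimum.*

Together with the known result for $p<\ell$, these theorems determine the locality gap for every pair $(p,\ell)$.

| Setting | Previous upper bound | Exact locality gap |
|---|---|---|
| $p=\ell$ | none for general $\ell$ | $2\ell+3$ |
| $p=(\ell+1)^2$ | $4\ell+5$ | $2\ell+1+2/(\ell+3)$ |
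| $p\to\infty$ | $4\ell+5$ | tends to $2\ell+1$ |
| red-blue median, $q$ swaps per group | $5+O(1/\sqrt q)$ | $5+2/q$ |

The proof of Theorem 1 also applies, unchanged, when the groups have upper quotas as well.

### 1.2 Our Techniques

We compare a locally-optimal solution $S$ with an optimal solution $O$ through test swaps. As in Gupta and Tangwongsan (2008), each facility of $O$ is mapped to its nearest facility of $S$, which gives every client a fallback facility. The difficult clients are those that lose both their current facility and their fallback in one swap. If such a client pays $S_j$ in $S$ and $O_j$ in $O$, the estimate of Hajiaghayi, Khandekar, and Kortsarz (2012) bounds its cost increase by $S_j+3O_j$. Zhang et al. (2024) cancel the terms $+S_j$ by arranging the swaps in levels and giving later levels larger weights.

We keep the idea of cancellation along a hierarchy, but build the swaps differently. For each subtree of our hierarchy, we match its facilities in $S$ and $O$ greedily by distance. The matching splits into swaps with at most one pair per group, so size $\ell$ suffices. It is also stable in the sense of Gale and Shapley (1962), and stability lowers the cost increase of a difficult client to $\max\{S_j+O_j,2O_j\}$.

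Each component of the hierarchy contains one cycle, along which cancellation is impossible. We handle the cycle by merging swaps when it is short, and otherwise by forcing randomly chosen pairs into the matching. Components of the maximum possible depth leave no room for this extra cost. We show that their structure is rigid enough to replace the cycle by two paths.

The instance for Theorem 2 extends the two-group construction of Friggstad and Zhang (2016) to a chain of $\ell$ groups.

### 1.3 Related Work

Local search for red-blue median was first analyzed by Hajiaghayi, Khandekar, and Kortsarz (2012), from whom we take the idea of splitting $S\cup O$ into balanced blocks. Ahmadian, Friggstad, and Swamy (2013) studied mobile facility location using a digraph that combines the nearest-facility map with a pairing of the two solutions. Our hierarchy is a graph of this kind, with the additional freedom to choose the pairing.

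REP-$k$-MED is also a special case of matroid median (Krishnaswamy et al. 2011), for which LP rounding gives the ratio $7.081+\varepsilon$ regardless of $\ell$ (Krishnaswamy, Li, and Sandeep 2018). Hotegni, Mahabadi, and Vakilian (2023) treat lower and upper quotas, and Thejaswi et al. (2022) give parameterized algorithms. Our theorems concern the swap heuristic itself, not the best ratio attainable by arbitrary algorithms.

For fair max-min diversification, recent local-search methods achieve ratios independent of the number of groups (Mahabadi, Narayanan, and Sivashankar 2026; Ansari et al. 2026). Theorem 2 rules out such a guarantee for Algorithm 1.

## 2 The Approximation Guarantee of the $p$-Swap Heuristic

This section proves Theorem 1. Section 2.1 builds test swaps from matchings, Section 2.2 turns them into inequalities, and Section 2.3 combines the inequalities.

Let $S$ satisfy the hypothesis of Theorem 1 and let $O$ be optimal. Put $q=\lceil p/\ell\rceil$ and $h=\lfloor p/\ell\rfloor$. Then
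$$h\ge1,\qquad q-1\le h\le q,\qquad (q-1)\ell+1\le p.$$
The *color* $c(i)$ of a facility $i$ is the index of its group. For $A\subseteq S$ and $B\subseteq O$, the pair $(A\mid B)$ denotes closing $A$ and opening $B$. It is *balanced* if $A$ and $B$ contain equally many facilities of each color. It is *admissible* if, in addition, $|A|\le p$ and $A$ has at most $q$ facilities of each color.

We first equalize the color counts of $S$ and $O$, without introducing a new color.

**Lemma 1** *We may assume that $S\cap O=\emptyset$, that $(S\mid O)$ is balanced, and that no admissible pair lowers the cost of $S$.*

**Proof** Replace $S$ and $O$ by disjoint sets of copies at the same locations. For each color, add dummy facilities of that color to the solution that has fewer, until the counts agree. Pair as many dummies of $S$ as possible with dummies of $O$. Place each pair at its own new point, together with one new client, and place each unpaired dummy at its own new point. Every new point has distance $L$ from all other points, where $L$ exceeds both $\mathrm{cost}(S)$ and the original diameter. The costs of both solutions are unchanged.

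Consider an admissible pair. If it closes a paired dummy without opening its mate, the new cost is at least $L$, so the cost does not decrease.

Otherwise, let $n_t$ be the number of open non-dummy copies of color $t$ after the swap. In terms of the original solutions, $n_t$ lies between $|S\cap\mathcal G_t|$ and $|O\cap\mathcal G_t|$. The number of dummies closed minus the number opened is at most the number of unpaired dummies of $S$, which is $\max\{|O|-|S|,0\}$. Hence $\sum_t n_t\le k$.

For each $t$, choose $n_t$ distinct members of $\mathcal G_t$ that include every member with an open copy. Their union is a feasible solution whose cost is at most the cost after the swap. In each group, reaching it from $S$ requires no more openings and no more closings than the swap makes. Its cost is therefore at least $\mathrm{cost}(S)$. □

For $o\in O$, fix a nearest facility $\tau(o)\in S$ and let $D(o)=d(o,\tau(o))$. The members of $\tau^{-1}(s)$ are the *leaves* of $s$. If $s$ has a leaf, let $\delta(s)$ be the distance from $s$ to its nearest leaf.

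For a client $j$, fix nearest facilities $s_j\in S$ and $o_j\in O$, at distances $S_j$ and $O_j$. Define
$$a_j=2O_j,\qquad g_j=\max\{S_j-O_j,0\}.$$
For $A\subseteq S$ and $B\subseteq O$, let $a(A)=\sum_{j:s_j\in A}a_j$ and $g(B)=\sum_{j:o_j\in B}g_j$. Then
$$\mathrm{cost}(S)\le \mathrm{cost}(O)+g(O),\qquad a(S)=2\,\mathrm{cost}(O), \tag{1}$$
and every client satisfies
$$D(o_j)\le d(s_j,o_j)\le S_j+O_j\le a_j+g_j. \tag{2}$$

### 2.1 Constructing the Test Swaps

Algorithm 2, which is used only in the analysis, splits a balanced pair of any size into small swaps.

> **Algorithm 2: Splitting a balanced pair**
>
> Input: a balanced pair $(A\mid B)$ and a set $\Phi\subseteq B\cap\tau^{-1}(A)$ on which $\tau$ is injective.
> 1. Match each $o\in\Phi$ with $\tau(o)$. Call these facilities *forced*.
> 2. Repeatedly match a closest pair of unmatched facilities $s\in A$ and $o\in B$. Break ties in favor of pairs with $s=\tau(o)$.
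> 3. For each matched pair $(s,o)$, draw an arc from $c(s)$ to $c(o)$. Decompose this multigraph into simple directed cycles, allowing loops. The pairs on each cycle form an *elementary swap*.

The decomposition exists because each color has equal in-degree and out-degree. Write $\mu(i)$ for the partner of a facility $i$.

**Lemma 2** *Algorithm 2 has the following properties.*

*(i) A union of at most $h$ elementary swaps is admissible. So is a union of $q-1$ elementary swaps and one further elementary swap consisting of a single pair.*

*(ii) If $s\in A$ and $o\in B$ are unforced, then $\min\{d(s,\mu(s)),d(o,\mu(o))\}\le d(s,o)$.*

*(iii) If $s\in A$ is unforced and $o\in B$ is a leaf of $s$, then $d(s,\mu(s))\le D(o)$.*

**Proof** An elementary swap is balanced and closes at most one facility of each color, which gives (i).

For (ii), consider the first step that matches $s$ or $o$. The pair $(s,o)$ is available at that step, so the chosen pair has distance at most $d(s,o)$.

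In (iii), $o$ is unforced too, and we consider the same step. Suppose it matches $o$ with some $s'\ne s$. Since $d(s',o)\ge D(o)=d(s,o)$ and $s'\neq\tau(o)$, this contradicts either minimality or the tie rule. So the step matches $s$, at distance at most $D(o)$. □

A *grouping* is a partition of the elementary swaps into classes whose unions are admissible. These unions are the *test swaps*. Elementary swaps that we do not explicitly merge stay in classes of their own.

### 2.2 Estimating the Increased Costs

Fix a run of Algorithm 2 and a grouping. A facility $o\in O$ is *exposed* if some test swap closes $\tau(o)$ without opening $o$. Let $E$ be the set of exposed facilities. No member of $\Phi$ is exposed. A client $j$ is *damaged* if some test swap closes both $s_j$ and $\tau(o_j)$ without opening $o_j$. In particular, a damaged client has $s_j\in A$ and $o_j\in E$.

**Lemma 3** *There are numbers $e_j$, equal to zero for undamaged clients, such that*
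$$g(B)\le a(A)+\sum_j e_j. \tag{3}$$
*For a damaged client $j$, with $u=\tau(o_j)$,*

*(a) $e_j\le d(u,\mu(u))$, and*

*(b) $e_j\le g_j$ if $s_j$ is unforced and $o_j\in B$.*

**Proof** We bound the change in the cost of $j$ under one test swap.

- If $s_j$ stays open, the change is at most $0$, and it is at most $-g_j$ if $o_j$ is opened.
- If $s_j$ is closed and $o_j$ is opened, the change is at most $O_j-S_j\le a_j-g_j$.
- If $s_j$ is closed, $o_j$ is not opened and $u$ stays open, the change is at most $a_j$, because (2) gives $d(j,u)\le O_j+D(o_j)\le S_j+a_j$.
- In the remaining case $j$ is damaged. Define $e_j$ so that the change equals $a_j+e_j$.

Each member of $A\cup B$ occurs in exactly one test swap, and no test swap lowers the cost. Summing over clients and test swaps gives (3).

The swap that damages $j$ opens $\mu(u)$, and $d(j,\mu(u))\le S_j+a_j+d(u,\mu(u))$. This proves (a).

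For (b), $o_j$ is exposed and hence unforced, so Lemma 2(ii) applies to $s_j$ and $o_j$. Suppose first that $d(s_j,\mu(s_j))\le S_j+O_j$. The swap opens $\mu(s_j)$, so the change is at most $S_j+O_j\le a_j+g_j$. Otherwise $d(o_j,\mu(o_j))\le S_j+O_j$. The swap does not open $o_j$, so it does not close $\mu(o_j)$. Sending $j$ to $\mu(o_j)$ changes its cost by at most $2O_j=a_j$. □

Call a balanced pair $(A\mid B)$ *complete* if $\tau^{-1}(A)\subseteq B$. For such a pair write $R=B\setminus\tau^{-1}(A)$. Note that $E\subseteq\tau^{-1}(A)$, so no member of $R$ is exposed.

**Lemma 4** *Let $(A\mid B)$ be complete. If $\Phi=\emptyset$, every grouping satisfies $g(B\setminus E)\le a(A)$. Moreover, every $P\subseteq\tau^{-1}(A)$ with $|P|<h$ satisfies*
$$g(R)+g(P)\le a(A).$$

**Proof** Lemma 3(b) gives $\sum_j e_j\le g(E)$, and the first statement follows from (3). For the second, merge the elementary swaps containing $o$ and $\tau(o)$, for each $o\in P$. Each resulting class has at most $|P|+1\le h$ members. We thus obtain a grouping in which no member of $P$ is exposed. □

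When there are too many leaves for merging, we force pairs at random.

**Lemma 5** *Let $(A\mid B)$ be complete. Let $P,Q$ be disjoint subsets of $\tau^{-1}(A)$ such that $|P|<h$ and $\tau$ is injective on $Q$. Define*
$$N=\{o'\in O:\ \tau(o')=\tau(o)\text{ and }D(o')<D(o)\text{ for some }o\in Q\}.$$
*Let $\theta>0$ and $\eta=1/(4\theta+1)$. Put $\Psi=a(\tau(Q))$ if $N=\emptyset$, and $\Psi=(1+\theta)a(\tau(Q))+\theta g(N)$ otherwise. Then*
$$g(R)+g(P)+(1-\eta)g(Q)\le(1+\eta)a(A)+(1-\eta)\Psi .$$

**Proof** For each $o\in Q$, with $u=\tau(o)$, put $o$ into $\Phi$ independently with probability
$$\pi_o=\max\{0,\,1-\eta D(o)/\delta(u)\},$$
where $\pi_o=0$ if $\delta(u)=0$. Then
$$(1-\pi_o)\,\delta(u)\le\eta D(o),\qquad \pi_o\,(D(o)-\delta(u))\le(1-\eta)\theta\,\delta(u). \tag{4}$$
The first bound is immediate. The second holds because $(1-\eta\kappa)(\kappa-1)\le(1-\eta)^2/(4\eta)=(1-\eta)\theta$ for every real $\kappa$.

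Run Algorithm 2, and merge as in Lemma 4 so that no member of $P$ is exposed. Only clients with $s_j\in A$ and $o_j\in\tau^{-1}(A)\setminus P$ can be damaged. Take such a client and let $u=\tau(o_j)$. By Lemma 2(iii), $d(u,\mu(u))\le\delta(u)$ whenever $u$ is unforced. We now apply Lemma 3, (2) and (4) in four cases.

1. If $o_j\in Q$, then $j$ is damaged only when $u$ is unforced. Hence $\mathbb E[e_j]\le(1-\pi_{o_j})\delta(u)\le\eta(a_j+g_j)$.
2. If $o_j\notin Q$ and $s_j\notin\tau(Q)$, then $e_j\le g_j$.
3. If $o_j\notin Q\cup N$ and $s_j\in\tau(Q)$, then $d(u,\mu(u))\le D(o_j)$ whether or not $u$ is forced. Hence $e_j\le a_j+g_j$.
4. If $o_j\in N$ and $s_j\in\tau(Q)$, let $o$ be the leaf of $u$ in $Q$. Then
$$\mathbb E[e_j]\le\delta(u)+\pi_o(D(o)-\delta(u))\le\bigl(1+(1-\eta)\theta\bigr)(a_j+g_j).$$

Adding these bounds gives
$$\sum_j\mathbb E[e_j]\le \eta g(Q)+g\bigl(\tau^{-1}(A)\setminus(P\cup Q)\bigr)+\eta a(A)+(1-\eta)\Psi .$$
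The lemma follows by taking expectations in (3). □

### 2.3 Hierarchically Organizing the Test Swaps

A *block* is an inclusion-minimal nonempty set $V\subseteq S$ for which $(V\mid\tau^{-1}(V))$ is balanced. Removing a block and its leaves preserves balance, so $S$ can be partitioned into blocks.

**Lemma 6** *Every block $V$ satisfies $g(\tau^{-1}(V))\le(\ell+1/q)\,a(V)$.*

This lemma implies Theorem 1. Summing over a partition into blocks gives $g(O)\le(\ell+1/q)a(S)$, and then (1) yields
$$\mathrm{cost}(S)\le\Bigl(2\ell+1+\frac2q\Bigr)\mathrm{cost}(O).$$

To prove Lemma 6, we fix a block $V$ and first describe its structure.

**The hierarchy.** Let $\Gamma$ be the digraph on $V$ with an arc $s\to s'$ whenever $s$ has a leaf of color $c(s')$. Loops count as cycles. A *labeling* is a color-preserving bijection $\beta:V\to\tau^{-1}(V)$. By balance, every partial color-preserving injection extends to a labeling. A labeling defines a subgraph $H_\beta$ of $\Gamma$ in which each vertex $s$ has one incoming arc, from its *parent* $\tau(\beta(s))$. Vertices on no cycle of $H_\beta$ are *tree vertices*.

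**Claim 1** *Each $H_\beta$ has exactly one cycle, and $\Gamma$ has no two vertex-disjoint cycles. The vertices on a directed path of tree vertices in $H_\beta$ have distinct colors.*

**Proof** A weakly connected component $V'$ of $H_\beta$ satisfies $\tau^{-1}(V')=\beta(V')$, so $V'=V$ by minimality. A connected digraph with all in-degrees one has exactly one cycle.

Suppose $\Gamma$ has two disjoint cycles. For each of their arcs $s\to s'$, label $s'$ with a leaf of $s$ of color $c(s')$. This extends to a labeling with two cycles, a contradiction.

Finally, suppose a path $s_0\to\dots\to s_i$ of tree vertices has $i\geq1$ and $c(s_i)=c(s_0)$. Then $s_0\to\dots\to s_{i-1}\to s_0$ is a cycle of $\Gamma$ disjoint from the cycle of $H_\beta$, again a contradiction. □

For a tree vertex $s$, let $T(s)$ consist of $s$ and its descendants. The pair $(T(s)\mid\beta(T(s)))$ is complete with $R=\{\beta(s)\}$, so Lemma 4 gives the *subtree inequality*
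$$g(\beta(s))\le a(T(s)). \tag{5}$$
The *depth* of a vertex is the number of sets $T(s)$ containing it. By Claim 1 it is at most $\ell$. Thus the sum of all subtree inequalities uses each $a(s)$ at most $\ell$ times. What remains is to account for the labels of the cycle.

**Inner and outer colors.** A color is *inner* if some vertex of that color can reach a cycle of $\Gamma$, and *outer* otherwise. Vertices and leaves are called inner or outer according to their color. Let $m\ge1$ be the number of inner colors. The definition implies three facts:

- every vertex on a cycle is inner;
- every vertex with an inner leaf is inner;
- every inner color has a vertex with an inner leaf.

Given a labeling and an inner vertex $y$, let $W(y)$ be the union of the sets $T(s)$ over the outer children $s$ of $y$. All vertices of $W(y)$ are outer. Hence the sets $W(y)$ are pairwise disjoint, and a directed path in $W(y)$ has at most $\ell-m$ vertices. By (5),
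$$g(\{\text{outer leaves of }y\})\le a(W(y)). \tag{6}$$
Write $W(Y)=\bigcup_{y\in Y}W(y)$. If $y$ has an inner leaf, let $\gamma(y)$ be a nearest one.

The next claim is needed only when $\ell$ does not divide $p$.

**Claim 2** *Let $y$ have a nonempty set $I$ of inner leaves. Put $\rho=\delta(y)/D(\gamma(y))\in[0,1]$, with $\rho=1$ if $D(\gamma(y))=0$, and put $\alpha=a(y)+a(W(y))$.*

*(i) If $\rho<1$, every $o\in\tau^{-1}(V)$ of color $c(y)$ satisfies $g(o)\le(1+\rho)\alpha+\rho\, g(I\setminus\{o\})$.*

*(ii) If $\rho>0$, and Algorithm 2 is run with $\Phi=\{\gamma(y)\}$ on a complete pair $(A\mid B)$ with $y\in A$, then every grouping satisfies $g(B\setminus E)\le a(A)+\alpha/\rho$.*

**Proof** (i) Run Algorithm 2 with $\Phi=\emptyset$ on the balanced pair with $A=\{y\}\cup W(y)$ and $B=\{o\}\cup\beta(W(y))$. Here $\tau^{-1}(A)=I\cup\beta(W(y))$. The facilities $y$ and $o$ are the only ones of their color in $A\cup B$, so they lie in the same elementary swap. Hence $o$ is not exposed.

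A damaged client with $o_j\in\beta(W(y))$ has $e_j\le g_j$. Since $\rho<1$, a nearest leaf of $y$ is outer and belongs to $B$. So a damaged client with $o_j\in I\setminus\{o\}$ has
$$e_j\le\delta(y)\le\rho D(o_j)\le\rho(a_j+g_j).$$
Substituting in (3) proves (i).

(ii) A damaged client with $s_j\ne y$ has $e_j\le g_j$. Consider one with $s_j=y$. If $o_j$ is an outer leaf of $y$, then $e_j\le D(\gamma(y))\le D(o_j)/\rho\le(a_j+g_j)/\rho$. Otherwise $e_j\le D(o_j)\le a_j+g_j$, by Lemma 2(iii) or by the choice of $\gamma(y)$. With (6), this gives $\sum_je_j\le g(E)+\alpha/\rho$. Now apply (3). □

**Claim 3** *Let $m\ge2$. Let $(A\mid B)$ be complete with $A\subseteq V$, and let $Y\subseteq A$ be a set of vertices that have inner leaves. Then*
$$g(R)+g(\gamma(Y))\le(1+\varepsilon)\,a(A)+(\ell-1)\,a(Y)+(m-1)\,a(W(Y)) \tag{7}$$
*holds with $\varepsilon=1/(2m-2)$. It holds with $\varepsilon=0$ if $|Y|<h$, and with $\varepsilon=1/3$ if $m=|Y|=h=2$.*

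**Proof** We use Lemma 5 with $\theta=m-1$ and $Q\subseteq\gamma(Y)$. The set $N$ then consists of outer leaves of vertices in $Y$. If it is nonempty, an outer color exists, so $1+\theta=m\le\ell-1$. Using (6) and $\ell\ge2$, we obtain in either case
$$\Psi\le\Psi^*:=(\ell-1)a(Y)+(m-1)a(W(Y)).$$

For the first assertion, take $Q=\gamma(Y)$ and $P=\emptyset$, and divide by $1-\eta$. Note that $(1+\eta)/(1-\eta)=1+1/(2\theta)$.

The second assertion follows from Lemma 4 with $P=\gamma(Y)$.

For the third, $\eta=1/5$. Put one member of $\gamma(Y)$ in $P$ and the other in $Q$, and average over the two choices. This gives $g(R)+\frac9{10}g(\gamma(Y))\le\frac65a(A)+\frac45\Psi^*$. Dividing by $9/10$ gives (7). □

**Proof (of Lemma 6)** We distinguish three cases.

**Case 1: $m=1$.** A vertex with an inner leaf has a loop in $\Gamma$, so by Claim 1 there is exactly one such vertex $x$. Fix a labeling. Its cycle is the loop at $x$, and the other inner vertices $y_1,\dots,y_n$ are children of $x$. Let $I$ be the set of the $n+1$ inner leaves of $x$, and let $X=\bigcup_iT(y_i)$. Then $V$ is the disjoint union of $\{x\}$, $W(x)$ and $X$.

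The sum of (5) over the outer vertices bounds $g(\tau^{-1}(V)\setminus I)$ and uses each $a(s)$ at most $\ell-1$ times. It therefore suffices to prove
$$g(I)\le(1+1/q)\,a(V). \tag{8}$$

For every $o\in I$ and every $i$, the pair $(T(y_i)\mid\tau^{-1}(T(y_i))\cup\{o\})$ is complete with $R=\{o\}$. So $g(o)\le a(T(y_i))$. Consequently, if $n\ge1$,
$$g(I\setminus\{o\})\le a(X)\ \text{ for each }o\in I,\qquad g(I)\le(1+1/n)\,a(X). \tag{9}$$
This proves (8) when $n\ge q$.

If $n<h$, run Algorithm 2 on $(V\mid\tau^{-1}(V))$ with $\Phi=\emptyset$, and merge the $n+1$ elementary swaps that involve the inner color. No member of $I$ is exposed, so Lemma 4 gives $g(I)\le a(V)$.

The only other possibility is $n=h=q-1$. Take $\rho$ and $\alpha$ from Claim 2 with $y=x$, so that $a(V)=\alpha+a(X)$.

- If $\rho\le1/q$, then Claim 2(i) and (9) give $g(I)\le(1+\rho)(\alpha+a(X))$, which implies (8).
- If $\rho>1/q$, run Algorithm 2 on $(V\mid\tau^{-1}(V))$ with $\Phi=\{\gamma(x)\}$. The forced pair has a single color, so it is an elementary swap by itself. By Lemma 2(i), we may merge it with the other $q-1$ elementary swaps that involve the inner color. Claim 2(ii) then gives $g(I)\le a(V)+q\alpha$. Adding $1/q$ times this bound to $1-1/q$ times the last bound in (9) gives (8).

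**The cycle for $m\ge2$.** For each inner color $t$, choose a vertex $u_t$ of that color that has an inner leaf. The map $u_t\mapsto u_{c(\gamma(u_t))}$ has a cycle $Z$, and $|Z|\le m$. Choose a labeling $\beta$ that assigns $\gamma(y)$ to the successor of each $y\in Z$. Then $Z$ is the cycle of $H_\beta$, and $\beta(Z)=\gamma(Z)$.

**Case 2: $m\ge2$ and all depths in $H_\beta$ are at most $\ell-1$.** Apply Claim 3 to $(V\mid\tau^{-1}(V))$ with $Y=Z$. We can take $\varepsilon\le1/q$. This is clear if $|Z|<h$. Otherwise $m\ge|Z|\ge h\ge q-1$, and so $2m-2\ge q$ unless $m=2$ and $q=3$. In that exception $m=|Z|=h=2$, so $\varepsilon=1/3$ is available.

Add (5) for all tree vertices. The left side becomes $g(\tau^{-1}(V))$. On the right, the coefficient of $a(s)$ is at most

- $(1+\varepsilon)+(\ell-1)$ for $s\in Z$;
- $(1+\varepsilon)+(m-1)+(\ell-m)$ for $s\in W(Z)$;
- $(1+\varepsilon)+(\ell-1)$ for every other $s$.

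Each of these equals $\ell+\varepsilon\le\ell+1/q$.

**Case 3: $m\ge2$ and some vertex of $H_\beta$ has depth $\ell$.** There is a path $v_1\to\dots\to v_\ell$ of tree vertices such that the parent $x$ of $v_1$ lies on $Z$. By Claim 1, we may rename the colors so that $c(v_i)=i$. In $\Gamma$, the vertex $x$ then has an arc to every vertex of color $1$, and $v_i$ has an arc to every vertex of color $i+1$.

**Claim 4** *Every leaf of a vertex $y\ne x$ has color greater than $c(y)$. Moreover, $c(x)=m$, and the inner colors are $1,\dots,m$.*

*Proof of the claim.* For $i\le i'$, let $v[i,i')$ denote the path $v_i\to\dots\to v_{i'-1}$, which is empty if $i=i'$. Suppose that $y\ne x$ has color $t$ and has a leaf of color $t'\le t$. Then $y\to v[t',t)\to y$ is a cycle of $\Gamma$. It must meet $Z$, so $y\in Z$. Let $y^+$ be the successor of $y$ on $Z$, and let $t^+=c(y^+)$.

If $t^+>t$, replacing $y$ in $Z$ by $v[t,t^+)$ gives a cycle disjoint from $y\to v[t',t)\to y$. If $t^+\le t$, the cycle $y\to v[t^+,t)\to y$ is disjoint from the cycle that starts with $x\to v[1,t^+)\to y^+$ and follows $Z$ back to $x$. Both alternatives contradict Claim 1.

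Thus colors strictly increase along every arc that does not leave $x$. So no vertex of color greater than $c(x)$ reaches a cycle. On the other hand, the cycle $x\to v[1,c(x))\to x$ contains every color up to $c(x)$. This proves the claim. □

Write $Z$ as $x=y_0\to y_1\to\dots\to y_n\to x$, where $0\le n\le m-1$, and put $f_i=\gamma(y_i)$.

We build a second cycle through $x$. Start with $f'_0=\beta(v_1)$. As long as $f'_{i-1}$ has a color $t<m$, put $y'_i=v_t$ and $f'_i=\gamma(v_t)$. This is well defined, since $v_t$ has a leaf of the inner color $t+1$. By Claim 4 the colors strictly increase, so the process ends with a leaf $f'_{n'}$ of color $m$, where $1\le n'\le m-1$. The cycle
$$Z':\ x\to y'_1\to\dots\to y'_{n'}\to x$$
meets $Z$ only in $x$, and $v_m$ lies on neither cycle. We have $f_0\ne f'_0$ because $f_0\in\beta(Z)$. Hence the leaves $f_0,\dots,f_n,f'_0,\dots,f'_{n'}$ are distinct.

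Choose a labeling $\beta_1$ with
$$\beta_1(y_i)=f_{i-1},\quad\beta_1(y'_i)=f'_{i-1}\quad(i\ge1),\qquad\beta_1(x)=f_n,\qquad\beta_1(v_m)=f'_{n'}.$$
Obtain $\beta_2$ from $\beta_1$ by exchanging the labels of $x$ and $v_m$.

- Under $\beta_1$, the cycle is $Z$, and $y'_1\to\dots\to y'_{n'}\to v_m$ is a path of tree vertices.
- Under $\beta_2$, the cycle is $Z'$, and $y_1\to\dots\to y_n\to v_m$ is a path of tree vertices.

The vertices of $U=V\setminus(Z\cup Z'\cup\{v_m\})$ have the same labels and parents under both labelings. They form trees, each hanging from a vertex outside $U$.

We use (7) twice:

1. under $\beta_1$, with $A=T(y'_1)$, $B=\beta_1(A)$ and $Y=\{y'_1,\dots,y'_{n'}\}$;
2. under $\beta_2$, with $A=T(y_1)$ (or $A=T(v_m)$ if $n=0$), $B=\beta_2(A)$ and $Y=\{y_1,\dots,y_n\}$.

The two left sides are $\sum_{i=0}^{n'}g(f'_i)$ and $\sum_{i=0}^{n}g(f_i)$. We show that, in each use, (7) holds with some $\varepsilon$ satisfying
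$$\varepsilon\le1/q\qquad\text{and}\qquad2\varepsilon\le m-2+1/q. \tag{10}$$
If $|Y|<h$, take $\varepsilon=0$. Otherwise $m-1\ge|Y|\ge h\ge q-1$, and $\varepsilon=1/(2m-2)$ satisfies (10) unless $m=q=2$.

In this exception $Y=\{y\}$ and $A=T(y)$ for a single vertex $y$, and the left side of (7) is $G=g(\beta(y))+g(\gamma(y))$, where $\beta$ now denotes the labeling in use. Take $I,\rho,\alpha$ from Claim 2. Applying (5) to the inner children of $y$ gives $g(I)\le a(A)-\alpha$. Therefore
$$G\le(1+\rho)\,a(A),$$
by Claim 2(i) if $\rho<1$, and by (5) for $y$ if $\rho=1$. When $\rho\le1/4$, this gives (7) with $\varepsilon=1/4$. When $\rho>1/4$, we also use the bound $G\le a(A)+\alpha/\rho$ from Claim 2(ii). Combining the two bounds with weights $1/(4\rho)$ and $1-1/(4\rho)$ yields
$$G\le\frac54a(A)+\frac1\rho\Bigl(1-\frac1{4\rho}\Bigr)\alpha\le\frac54a(A)+\alpha .$$
So (7) again holds with $\varepsilon=1/4$, which satisfies (10).

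Let $\varepsilon$ be the larger of the two values obtained. Add the two instances of (7) and the inequalities (5) for all vertices of $U$. The left side is $g(\tau^{-1}(V))$. On the right, $a(x)$ does not occur, and the other coefficients are bounded as follows, where $i\ge1$.

| Position of $s$ | Bound on the coefficient of $a(s)$ |
|---|---|
| in a tree of $U$ hanging from $x$ | $\ell$ |
| $s=y_i$ or $s=y'_i$ | $(1+\varepsilon)+(\ell-1)$ |
| in $W(y_i)$ or $W(y'_i)$ | $(1+\varepsilon)+(m-1)+(\ell-m)$ |
| in another tree of $U$ hanging from $y_i$ or $y'_i$ | $(1+\varepsilon)+(\ell-1)$ |
| in $T(v_m)$ | $2(1+\varepsilon)+(\ell-m)$ |

The last two rows use Claim 4: a tree hanging from $y_i$ or $y'_i$ avoids color $1$, and a tree hanging from $v_m$ avoids colors $1,\dots,m$. By (10), every entry is at most $\ell+1/q$. This completes the proof of Lemma 6, and hence of Theorem 1. □

## 3 The Locality Gap of the $p$-Swap Heuristic

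This section proves Theorem 2. Let $q=\lceil p/\ell\rceil$, let $M>p$ be an integer, and define
$$n_t=qM^{\ell-t+2},\qquad w_t=2(M-p)^t\qquad(1\le t\le\ell).$$
The facility set is a disjoint union $S\cup O$, arranged in three kinds of gadgets.

- **Top stars.** There are $M^2$ of them. Each has a center in $S$ of color $\ell$, joined by edges of length $w_\ell$ to $q+1$ leaves in $O$ of color $\ell$.
- **Level-$t$ stars, for $2\le t\le\ell$.** There are $n_t$ of them. Each has a center in $S$ of color $t$, joined by edges of length $w_{t-1}$ to $M$ leaves in $O$ of color $t-1$.
- **The base.** It has $n_1+M$ facilities in $S$ and $M$ facilities in $O$, all of color $1$. For each pair of base facilities $s\in S$ and $o\in O$, one client is joined to both by edges of length $1$.

One client is located at each leaf of each star. Distances within a gadget are shortest-path distances. Points in different gadgets are at distance $L$, where $L$ exceeds $\mathrm{cost}(S)$ and the diameter of every gadget.

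Since $n_\ell=qM^2$ and $n_{t-1}=Mn_t$, the sets $S$ and $O$ have equally many facilities of each color. Take these numbers as the quotas $r_t$, and let $k$ be their sum. Every feasible solution is then obtained from $S$ by a balanced pair $(A\mid B)$.

We have $\mathrm{cost}(O)=M(n_1+M)$ and
$$\mathrm{cost}(S)=M(n_1+M)+\sum_{t=1}^{\ell-1}n_tw_t+\Bigl(1+\frac1q\Bigr)n_\ell w_\ell .$$
Also $n_tw_t=2Mn_1(1-p/M)^t$ and $n_1\ge M^2$. Therefore
$$\lim_{M\to\infty}\frac{\mathrm{cost}(S)}{\mathrm{cost}(O)}=2\ell+1+\frac2q. \tag{11}$$

It remains to show that no balanced pair $(A\mid B)$ with $|A|=|B|\le p$ improves $S$. By the choice of $L$, we may assume that every gadget has an open facility after the swap. In particular, a star whose center is closed has a leaf opened.

**Claim 5** *No top star has its center closed and all its leaves opened.*

**Proof** Each top star opens at least as many facilities as it closes, and the star in question would open $q$ more. Balance then forces at least $q$ facilities of color $\ell$ outside the top stars to be closed.

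Suppose that $q$ facilities of a color $t\ge2$ outside the top stars are closed. They are centers of level-$t$ stars, so at least $q$ leaves of color $t-1$ are opened. Hence at least $q$ facilities of color $t-1$ are closed. By induction, and counting the center of the top star, $|A|\ge q\ell+1>p$, a contradiction. □

Give every facility of color $t$ the price $w_t$. We show that the cost change in each gadget is at least the total price closed there minus the total price opened there.

- In a star whose center stays open, the cost drops by exactly the price of the opened leaves.
- Suppose a level-$t$ star closes its center and opens $b$ leaves, where $1\le b\le p$. The change is $(M-b)w_{t-1}-bw_{t-1}\ge w_t-bw_{t-1}$.
- Suppose a top star closes its center and opens $b$ leaves. By Claim 5, $1\le b\le q$. The change is $(q+1-b)w_\ell-bw_\ell\ge w_\ell-bw_\ell$.
- Suppose the base closes $b'$ facilities and opens $b\le p$. No client of the base improves. The $b'(M-b)$ clients with neither neighbor open now pay at least $3$ each. The change is thus at least $2b'(M-b)\ge b'w_1$.

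Since $(A\mid B)$ is balanced, the prices cancel when we sum over the gadgets. The total change is nonnegative, so $S$ is locally optimal. As $O$ is feasible, (11) proves Theorem 2. □

## 4 Conclusions

The locality gap of the $p$-swap heuristic for representative $k$-median is exactly $2\ell+1+2/\lceil p/\ell\rceil$ for all $p\ge\ell$. The ratio is therefore bounded precisely when $p\ge\ell$, which answers the question of Zhang et al. (2024). Increasing the swap size beyond $\ell$ improves the worst-case ratio by less than an additive $2$.

A ratio independent of $\ell$ thus requires a change to the heuristic, such as a modified objective of the kind used by Cohen-Addad et al. (2022) for $k$-median. Our analysis does not determine the locality gap for the $k$-means objective.
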